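# Logarithmic Regret of Reward Biased Maximum Likelihood Estimation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reward-Biased Maximum Likelihood Estimate (RBMLE) of Kumar and Becker (1982) explores an unknown Markov decision process by preferring models that promise a high reward. Mete, Singh, Liu and Kumar (2021) state an $O(\log T)$ regret bound for it when the $k$-th episode lasts $2^k$ steps. We show that their theorem is false as printed: on a two-state example, the regret is of order at least $T/\log^2 T$ for infinitely many $T$. We then give a short, self-contained proof of logarithmic regret under the episode rule used in their simulations. The proof covers their whole class of MDPs and their whole range of parameters. It yields their bound after two corrections to the constant, and the same example shows that neither correction can be omitted. It uses no confidence intervals and no concentration bound for visit counts.

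**Keywords:** Reinforcement Learning; Markov Decision Process; Adaptive Control; Regret

## 1. Introduction

A learner controls a Markov chain on a finite set $X$ with actions from a finite set $U$. Action $u$ in state $x$ earns a known reward $r(x,u)\in[0,1]$ and leads to state $y$ with an unknown probability $p(x,y,u)$. With $J^\star(p)$ the best long-run average reward, we wish to bound the expectation of the regret
$$R(T):=TJ^\star(p)-\sum_{t=1}^T r(x(t),u(t)).$$

Borkar and Varaiya (1979) showed that a learner who trusts the maximum likelihood estimate may identify only the transitions of the policy it settles on. Kumar and Becker (1982) resolved this by adding to the log-likelihood a multiple of the model's optimal reward. Finite-time bounds for this method came much later, for bandits (X. Liu et al., 2020; Hung et al., 2020) and for discounted linear MDPs (Hung et al., 2023).

For average-reward MDPs, a logarithmic bound is the main theorem of Mete et al. (2021), which we call MSLK. Singh (2021) carries their argument over to constrained MDPs, and we know of no other proof. The argument combines Hoeffding confidence intervals, Pinsker's inequality, a reverse Pinsker inequality, the perturbation theorem of Cho and Meyer (2000), and two lemmas of Auer and Ortner (2007).

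That argument has a gap. It shows that a suboptimal policy is chosen only if some state-action pair has few visits at the *start* of the episode. It then uses the same bound for the number of visits at time $T$. However, one episode of length $2^k$ can add a number of visits proportional to $T$.

The contributions of this paper are:

1. We disprove the theorem as printed (Proposition 6).
2. We prove it with three changes (Theorem 5). Episodes end when a visit count doubles, as in MSLK's simulations. The leading $\log T$ is multiplied by the algorithm's parameter $b$. Their constant $c_1<11/\kappa_p^2$ becomes $c_1=10$. We show that none of these changes can be omitted.
3. We simplify the analysis. One likelihood-ratio estimate replaces both concentration arguments, and one hitting-time identity converts visits into regret. None of the tools listed above is needed.

Several of our ideas are borrowed. The doubling rule and its episode count are from Jaksch et al. (2010). Charging a suboptimal episode to a rarely visited pair follows Auer and Ortner (2007) and MSLK. Lemma 1 is the method of types (Cover and Thomas, 2006), and Lemma 2 is classical first-passage theory (Kemeny and Snell, 1960). Lin et al. (2023) use the Hellinger distance to obtain square-root perturbation bounds, as we do in Lemma 3. Absorbing the model error into the likelihood penalty, as in Lemma 4, appears in Zhang (2022), Z. Liu et al. (2023) and Hung et al. (2023). Boone and Gaujal (2025) study, for other optimistic algorithms, the recurrence of suboptimal episodes that drives our counterexample.

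## 2. System Model

We keep the model of MSLK. Let $\Pi_{sd}$ and $\Pi_s$ be the sets of stationary deterministic and stationary randomized policies. Write $J(\theta,\pi)$ for the average reward of $\pi$ under transition probabilities $\theta$, and $\theta(x,u)$ for the row $\theta(x,\cdot,u)$.

**Definition 1 (Hitting times).** Let $\tau^\pi_{x,y}\ge1$ be the number of steps needed to reach $y$ from $x$ under $\pi$ and $p$. The MDP is *unichain*, in the terminology of MSLK, if all these times have finite mean. Each $\pi$ then gives an irreducible chain, with stationary law $\mu^\pi(x)=1/\mathbb E\tau^\pi_{x,x}$. Set
$$\kappa_p:=\max_{\pi\in\Pi_s}\max_{x\ne y}\frac{\mathbb E\tau^\pi_{x,y}}{2\,\mathbb E\tau^\pi_{x,x}},\qquad H:=\max_{\pi\in\Pi_{sd}}\max_{z\in X}\sum_{x\ne z}\mu^\pi(x)\,\mathbb E\tau^\pi_{x,z}.$$
The first quantity is MSLK's conductivity. The second is the largest mean hitting time from stationarity.

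**Definition 2 (Gap).** Let $\Delta(\pi):=J^\star(p)-J(p,\pi)\in[0,1]$, and let $\Delta_{\min}$ be its least positive value on $\Pi_{sd}$.

**Definition 3 (Hellinger distance).** For probability vectors $\lambda,\eta$, let $D(\lambda,\eta):=\|\sqrt\lambda-\sqrt\eta\|_2$, so that $D^2=2-2\sum_y\sqrt{\lambda(y)\eta(y)}$.

The distance $D$ is a metric. With $KL(\lambda,\eta):=\sum_y\lambda(y)\log(\lambda(y)/\eta(y))$, it satisfies
$$\tfrac12\|\lambda-\eta\|_1\le D(\lambda,\eta)\le\sqrt{KL(\lambda,\eta)}.\tag{1}$$
The first inequality is Cauchy–Schwarz applied to $|\sqrt\lambda-\sqrt\eta|(\sqrt\lambda+\sqrt\eta)$. The second follows from $-\log s\ge1-s$ with $s=\sqrt{\eta(y)/\lambda(y)}$.

**Assumption 1.** The MDP is unichain. The learner knows the set $\Theta$ of transition probabilities that vanish wherever $p$ does.

Let $p_{\min}$ be the least positive entry of $p$, and put $d:=|X|^2|U|$. For $\kappa_p$ and $\Delta_{\min}$ to be defined, there must be at least two states and a suboptimal policy. Hence $|X||U|\ge4$ and $d\ge8$. Moreover,
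$$\tfrac12\le H\le2\kappa_p(|X|-1)\le\tfrac12\kappa_p|X|^2.\tag{2}$$
For the lower bound, take $z$ with $\mu^\pi(z)\le1/2$. For the upper bound, each summand in $H$ is at most $2\kappa_p$.

For some $\theta\in\Theta$, the value $J(\theta,\pi)$ depends on the initial state. We take the most favorable one, which makes $J$ upper semicontinuous in $\theta$, so that the maximum in (3) is attained. Any other convention under which it is attained works too. We use only that $J(\theta,\pi)$ is the mean reward under some stationary law of the chain given by $(\theta,\pi)$.

## 3. The RBMLE-Based Learning Algorithm

Let $n(x,u;t)$ count the uses of $(x,u)$ before time $t$, and let $n(x,y,u;t)$ count those that led to $y$. Define
$$\hat p(x,y,u;t):=\frac{n(x,y,u;t)}{\max\{n(x,u;t),1\}},\qquad L_t(\theta):=\sum_{x,u}n(x,u;t)\,KL\big(\hat p(x,u;t),\theta(x,u)\big),$$
where unvisited pairs contribute zero.

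Episode $k$ occupies $\mathcal E_k=\{\tau_k,\dots,\tau_{k+1}-1\}$, with $\tau_1=1$. We write $n_k$ and $\hat p_k$ for the values at time $\tau_k$. During $\mathcal E_k$ the algorithm follows $\pi_k$, where
$$(\theta_k,\pi_k)\in\arg\max_{\theta\in\Theta,\ \pi\in\Pi_{sd}}\big\{\alpha(\tau_k)J(\theta,\pi)-L_{\tau_k}(\theta)\big\},\qquad\alpha(t):=a\log(t^bd).\tag{3}$$
The parameters $a,b$, and a number $\beta$ used only in the analysis, have the same ranges as in MSLK:
$$b>2,\qquad a>\frac{|X|^3|U|}{2p_{\min}\Delta_{\min}},\qquad0<\beta<1-\frac{|X|^3|U|}{2a\,p_{\min}\Delta_{\min}}.\tag{4}$$
In particular, $a>8$. MSLK describe two rules for ending episodes.

**The fixed schedule.** Here $|\mathcal E_k|=2^k$. For this rule their theorem asserts that, for some $c_1\in(0,11/\kappa_p^2)$ and all $T$,
$$\mathbb ER(T)\le c_1B\log(Td)+(\kappa_p|X||U|+1)(\log_2T+1)+|X||U|+\frac8d,\tag{5}$$
where
$$B:=\kappa_p^2|X|^5|U|\left(\frac{\sqrt{a/2}+1}{\beta\Delta_{\min}}\right)^2.$$

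**The doubling rule.** This is the rule in their simulations. Episode $k$ ends as soon as some pair $(x,u)$ has been used in it more than $n_k(x,u)$ times.

Let $v_k(x,u)$ be the number of uses of $(x,u)$ in $\mathcal E_k$, and let $K$ be the number of episodes begun by time $T$. Under the doubling rule,
$$v_k(x,u)\le n_k(x,u)+1,\qquad|\mathcal E_k|\le\tau_k,\qquad K\le1+|X||U|\log_2T.\tag{6}$$
The first two bounds hold because, before the last step of the episode, each pair has been used in it at most $n_k(x,u)$ times, and these counts sum to $\tau_k-1$. For the third, $\prod_{x,u}(n_k(x,u)+1)$ at least doubles from each episode to the next, and is at most $T^{|X||U|}$ at $k=K$.

## 4. Preliminary Results

The lemmas in this section hold under either rule and are proved in Appendices A–D. Call a time $t$ *bad* if
$$2L_t(p)>(1-\beta)\Delta_{\min}\,\alpha(t).$$
The only tail bound we need says that bad times are rare.

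**Lemma 1.** $\sum_{t\ge1}t\,\mathbb P(t\text{ is bad})\le1$.

Next we record two identities for a fixed policy.

**Lemma 2.** *Fix $\pi\in\Pi_{sd}$, with transition matrix $P$ under $p$, stationary law $\mu$, and rewards $r_\pi(x):=r(x,\pi(x))$. There are functions $h:X\to[0,H]$ and $g_z:X\to[0,2H]$, for $z\in X$, such that*
$$h-Ph=J(p,\pi)-r_\pi,\qquad g_z-Pg_z=1-\frac{\mathbf 1_{\{z\}}}{\mu(z)}.$$
*Moreover, $1/\mu(z)\le4H$ for every $z$.*

The first identity limits how much a nearby model can overstate the reward.

**Lemma 3.** *For $\theta\in\Theta$ and $\pi\in\Pi_{sd}$,*
$$J(\theta,\pi)-J(p,\pi)\le\sqrt{9H/2}\;\max_xD\big(\theta(x,\pi(x)),p(x,\pi(x))\big).$$

The penalty in (3) then rules out every suboptimal policy whose pairs are all well sampled.

**Lemma 4.** *If $\tau_k$ is not bad and $\Delta(\pi_k)>0$, then*
$$\min_xn_k(x,\pi_k(x))\le\frac{9H\alpha(\tau_k)}{4\beta\Delta_{\min}}.$$

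## 5. Regret Analysis

We first express the regret of an episode through its visits to a single state. Let $z_k$ minimize $n_k(x,\pi_k(x))$ over $x$. We say that episode $k$ is *charged* to the pair $(z_k,\pi_k(z_k))$, and put $V_k:=v_k(z_k,\pi_k(z_k))$.

Apply Lemma 2 to $\pi_k$ and set $w_k:=h+\Delta(\pi_k)g_{z_k}$, which takes values in $[0,3H]$. The two identities give
$$J^\star(p)-r_{\pi_k}=w_k-Pw_k+\frac{\Delta(\pi_k)}{\mu(z_k)}\mathbf 1_{\{z_k\}}.$$
Evaluate this at $x(t)$, for the episode $k$ containing $t$, and sum over $t\le T$. Both $k$ and $w_k$ are determined by the history up to $x(t)$. In expectation we may therefore replace $Pw_k(x(t))$ by $w_k(x(t+1))$. The terms in $w_k$ then telescope to at most $3H$ per episode. Since $1/\mu(z_k)\le4H$,
$$\mathbb ER(T)\le3H\,\mathbb EK+4H\,\mathbb E\sum_{k=1}^K\Delta(\pi_k)V_k.\tag{7}$$

**Theorem 5.** *Under Assumption 1 and (4), RBMLE with the doubling rule satisfies, for every initial state and all $T\ge1$,*
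$$\mathbb ER(T)\le\frac{19H^2|X||U|}{\beta\Delta_{\min}}\,\alpha(T)\le10\,\kappa_p^2|X|^5|U|\left(\frac{\sqrt{a/2}+1}{\beta\Delta_{\min}}\right)^2\log\big(T^b|X|^2|U|\big).$$

The last expression is the first term of (5), with $c_1=10$ and with $T^b$ in place of $T$. The other terms of (5) are not needed.

**Proof.** Put $N:=9H\alpha(T)/(4\beta\Delta_{\min})$. Optimal episodes contribute nothing to the sum in (7). In the others we use $\Delta(\pi_k)\le1$.

*(i) Episodes that start at a bad time.* By (6), $V_k\le\tau_k$. By Lemma 1, these episodes contribute at most $1$ in expectation.

*(ii) The remaining suboptimal episodes.* Consider those charged to a given pair $(x,u)$, and let $k\le K$ be the last of them. Lemma 4 gives $n_k(x,u)\le N$. Their total contribution is therefore at most $n_k(x,u)+v_k(x,u)\le2N+1$.

Substituting into (7), and using (6) and $|X||U|\ge4$, we obtain
$$\begin{aligned}\mathbb ER(T)&\le3H\big(1+|X||U|\log_2T\big)+4H\big(1+|X||U|(2N+1)\big)\\&\le\frac{18H^2|X||U|}{\beta\Delta_{\min}}\,\alpha(T)+3H|X||U|(\log_2T+2).\end{aligned}$$
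Now $\log_2T+2\le\log(T^bd)\le\alpha(T)/8$ and $3H\le6H^2$. So the last term is at most $H^2|X||U|\alpha(T)$. As $\beta\Delta_{\min}\le1$, the first inequality of the theorem follows. The second follows from $\beta\Delta_{\min}\le1$ and (2), which gives $19H^2a\le10\kappa_p^2|X|^4(a/2)$. ∎

**Remark.** The proof uses neither the zero pattern of $p$ nor the full strength of (4). It works when $\Theta$ is the set of all transition probabilities, $b>2$, $\beta\in(0,1)$ and $a\ge2d/((1-\beta)\Delta_{\min})$. Taking $\beta=1/2$ and $a=4d/\Delta_{\min}$ gives a bound in which $p_{\min}$ does not appear:
$$\mathbb ER(T)\le\frac{152\,H^2|X|^3|U|^2}{\Delta_{\min}^2}\log(T^bd).$$

## 6. A Counterexample

This section explains why Theorem 5 differs from (5). It plays no part in the proof of Theorem 5.

Fix $q\in(0,1/4]$. Let $X=\{0,1\}$, $U=\{\text{safe},\text{risky}\}$ and $x(1)=0$, with the following data.

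| State | Action | Reward | Probability of changing state |
|---|---|---|---|
| 0 | either | $0$ | $q$ |
| 1 | safe | $3/4$ | $q$ |
| 1 | risky | $1$ | $3q$ |

Call a policy safe or risky according to its action in state 1. Safe policies earn $3/8$ and risky policies earn $1/4$, so $\Delta_{\min}=1/8$. Every transition has probability at least $q$. Hence Assumption 1 holds, $\Theta$ is unrestricted, $p_{\min}=q$ and $\kappa_p\le1/(2q)$.

**Proposition 6.** *On this MDP, for all $a,b>0$:*

*(a) Under the fixed schedule, $\mathbb ER(T)\ge\dfrac{qT}{4(\log_2T)^2}$ for infinitely many $T$.*

*(b) Under the doubling rule, $\displaystyle\liminf_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\ge\frac{ab}{200q}$.*

**Proof.** Let $M(T)$ count the uses of $(1,\text{risky})$ up to time $T$, and put $M_k:=n_k(1,\text{risky})$. With $\phi(x):=3x/(8q)$, each row of the table satisfies
$$\tfrac38-r(x,u)=\sum_yp(x,y,u)\phi(y)-\phi(x)+\tfrac12\mathbf 1\{(x,u)=(1,\text{risky})\}.$$
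Since $\phi\ge0=\phi(x(1))$, summing gives $\mathbb ER(T)\ge\frac12\mathbb EM(T)$.

We claim that under either rule, almost surely, for all large $k$,
$$M_k\le\frac{\alpha(\tau_k)}{100q}\quad\Longrightarrow\quad\pi_k\text{ is risky}.\tag{8}$$
A safe policy never receives a reward above $3/4$. Its score in (3) is thus at most $\frac34\alpha(\tau_k)$, whatever $\theta$ is. We exhibit a risky policy with a higher score.

State 0 is visited infinitely often, so some action $u_0$ is used there infinitely often. Let $\pi$ be the risky policy with $\pi(0)=u_0$. Let $\theta$ leave state 1 with probability $q/7$ under the risky action. On the other pairs, let $\theta$ equal $\hat p_k$ if the pair has been visited and $p$ otherwise. By the strong law of large numbers, $J(\theta,\pi)\to q/(q+q/7)=7/8$.

Only the pair $(1,\text{risky})$ contributes to $L_{\tau_k}(\theta)$. If $M_k$ stays bounded, so does $L_{\tau_k}(\theta)$. Otherwise,
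$$\frac{L_{\tau_k}(\theta)}{M_k}\to3q\log21+(1-3q)\log\frac{1-3q}{1-q/7}<10q.$$
In both cases $L_{\tau_k}(\theta)\le10qM_k+O(1)$. Under the premise of (8), the score of $(\theta,\pi)$ is therefore at least $(\frac78-\frac1{10}-o(1))\alpha(\tau_k)$. This eventually exceeds $\frac34\alpha(\tau_k)$, which proves (8).

*(a)* If only finitely many episodes were risky, $M_k$ would be bounded, and (8) would make all late episodes risky. So infinitely many are risky, almost surely. By the Borel–Cantelli lemma, $\mathbb P(\pi_k\text{ is risky})\ge k^{-2}$ for infinitely many $k$.

For such a $k$, let $T=2^{k+1}-2$ be the last time in $\mathcal E_k$. Each step of the episode after the first is in state 1 with conditional probability at least $q$. Thus
$$\mathbb EM(T)\ge\frac{q(2^k-1)}{k^2}=\frac{qT}{2k^2}.$$
Since $k\le\log_2T$, part (a) follows.

*(b)* By (6), every episode that meets $[T/2,T]$ starts after $T/4$. Almost surely, for all large $T$, state 1 is visited at least $qT/4$ times in $[T/2,T]$, by the strong law for bounded martingale differences.

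Suppose that $T$ is large and $M(T)\le\alpha(T/4)/(100q)$. By (8), all these episodes are risky, so $M(T)\ge qT/4$, a contradiction. Hence $\liminf M(T)/\log T\ge ab/(100q)$ almost surely, and Fatou's lemma gives (b). ∎

Each of our three changes is thus needed, even when the other two are made.

1. *The episode rule.* By (a), no logarithmic bound holds under the fixed schedule, whatever its constants.
2. *The factor $b$.* The right side of (5) with $c_1=10$ does not depend on $b$. This contradicts (b) for large $b$.
3. *The range of $c_1$.* Take $\beta=1/2$ and $a>128/q$, as (4) permits. Then $\kappa_p\le a$. If $c_1\kappa_p^2<11$, the right side of (5), with $T^b$ in place of $T$, is at most $C_0\,ab\log T+O(1)$ for an absolute constant $C_0$. This contradicts (b) for small $q$.

## 7. Concluding Remarks

RBMLE keeps returning to suboptimal policies, so the length of an episode must be tied to how little is known about the policy being tried. Once this is done, logarithmic regret follows from two facts. A suboptimal policy is chosen only when one of its pairs is under-sampled, and the regret of an episode is controlled by its visits to that pair. For fixed $a$, $b$, $\beta$ and $\Delta_{\min}$, the bound of Theorem 5 is quadratic in $\kappa_p$, while Proposition 6(b) forces only linear growth. We have not determined the optimal dependence.

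## Appendix A. Proof of Lemma 1

For a fixed nonnegative array $\theta$ with row sums at most 1, let
$$\Lambda_t(\theta):=\prod_{s<t}\frac{\theta(x(s),x(s+1),u(s))}{p(x(s),x(s+1),u(s))}.$$
Each factor has conditional mean at most 1, so $\mathbb E\Lambda_t(\theta)\le1$. Also, $e^{L_t(p)}=\Lambda_t(\hat p(t))$. The array $\hat p(t)$ is determined by $d$ counts in $\{0,\dots,t-1\}$, so it lies in a fixed set of at most $t^d$ arrays. Summing $\Lambda_t$ over this set gives
$$\mathbb Ee^{L_t(p)}\le t^d.$$

If $p_{\min}=1$, all transitions are deterministic, so $L_t(p)=0$ and no time is bad. Otherwise $p_{\min}\le1/2$, and (4) gives $(1-\beta)\Delta_{\min}a\ge|X|^3|U|\ge2d$. At a bad time we then have $e^{L_t(p)}>(t^2d)^d$. By Markov's inequality, $\mathbb P(t\text{ is bad})\le(td)^{-d}$. Since $d\ge8$, we have $\sum_tt\,(td)^{-d}\le1$. ∎

## Appendix B. Proof of Lemma 2

Let $g_z(x):=\mathbb E\tau^\pi_{x,z}$ for $x\ne z$, and $g_z(z):=0$. Writing $\mu f:=\sum_x\mu(x)f(x)$, we have $\mu g_z\le H$ by definition.

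Conditioning on the first step shows that $g_z-Pg_z=1$ away from $z$. Since $g_z-Pg_z$ has $\mu$-mean zero, its value at $z$ is $1-1/\mu(z)$. This is the second identity. By linearity, $h:=\sum_z\mu(z)r_\pi(z)g_z$ satisfies the first.

Likewise, $G:=\sum_z\mu(z)g_z$ satisfies $G=PG$. By irreducibility $G$ is constant, so $G=\mu G\le H$. Hence $0\le h\le G\le H$.

The strong Markov property gives $g_z(x)\le g_y(x)+g_z(y)$. Averaging over $y$ with weights $\mu(y)$ yields $g_z\le G+\mu g_z\le2H$. Finally, the second identity at $z$ and (2) give
$$1/\mu(z)=1+Pg_z(z)\le1+2H\le4H.\qquad∎$$

## Appendix C. Proof of Lemma 3

Let $\delta$ be the maximum in the statement, and let $P,Q$ be the transition matrices of $\pi$ under $p,\theta$. Choose a stationary law $\nu$ of $Q$ with $\nu r_\pi=J(\theta,\pi)$. Put $m:=\lceil H\rceil$.

Let $\mathsf P$ and $\mathsf Q$ be the laws of a path $(x_0,\dots,x_m)$ started from $\nu$ and driven by $P$ and $Q$ respectively. Summing over $x_m,x_{m-1},\dots,x_0$ in turn,
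$$\sum_{\text{paths}}\sqrt{\mathsf P\,\mathsf Q}\ge(1-\delta^2/2)^m\ge1-m\delta^2/2.$$
Thus $D(\mathsf P,\mathsf Q)\le\sqrt m\,\delta$.

With $h$ from Lemma 2, let
$$W:=\sum_{i=0}^{m-1}r_\pi(x_i)-h(x_m)\in[-H,m].$$
The first identity of Lemma 2 gives $\mathbb E_{\mathsf P}W=mJ(p,\pi)-\nu h$. Stationarity of $\nu$ gives $\mathbb E_{\mathsf Q}W=mJ(\theta,\pi)-\nu h$. By (1),
$$J(\theta,\pi)-J(p,\pi)\le\frac{m+H}{m}\cdot\frac12\|\mathsf P-\mathsf Q\|_1\le\frac{m+H}{\sqrt m}\,\delta.$$
Since $H\ge1/2$, we have $H\le m\le2H$. Hence $(2m-H)(m-2H)\le0$, which rearranges to $(m+H)^2/m\le9H/2$. ∎

## Appendix D. Proof of Lemma 4

Write $\alpha=\alpha(\tau_k)$, $L=L_{\tau_k}$ and $n=\min_xn_k(x,\pi_k(x))$. We may assume $n\ge1$. In (3), the pair $(\theta_k,\pi_k)$ scores at least as much as $p$ paired with an optimal policy. So $L(\theta_k)$ is finite, and
$$J^\star(p)-J(\theta_k,\pi_k)\le\frac{L(p)-L(\theta_k)}{\alpha}.$$

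By (1), each row of any $\theta$ that $\pi_k$ uses is within Hellinger distance $\sqrt{L(\theta)/n}$ of the same row of $\hat p_k$. We apply this to $\theta_k$ and to $p$. The triangle inequality and Lemma 3 then give
$$J(\theta_k,\pi_k)-J(p,\pi_k)\le\sqrt{\frac{9H}{2n}}\Big(\sqrt{L(\theta_k)}+\sqrt{L(p)}\Big)\le\frac{9H\alpha}{4n}+\frac{L(\theta_k)+L(p)}{\alpha}.$$
The last step uses the arithmetic–geometric mean inequality twice, in the form $\sqrt{9Hs/(2n)}\le9H\alpha/(8n)+s/\alpha$.

When we add the two displays, $L(\theta_k)$ cancels:
$$\Delta(\pi_k)\le\frac{9H\alpha}{4n}+\frac{2L(p)}{\alpha}.$$
The left side is at least $\Delta_{\min}$. Since $\tau_k$ is not bad, the last term is at most $(1-\beta)\Delta_{\min}$. Therefore $\beta\Delta_{\min}\le9H\alpha/(4n)$. ∎
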